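\documentclass[a4paper,journal,compsoc]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Prob}[1]{\mathbb{P}(#1)}
\newcommand{\W}{\mathbf{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Proving That the Information Bottleneck Functional Is Infinite Using Two Independent Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
In this note, we give an elementary proof of a theorem of Amjad and Geiger: For almost all weights of a deterministic deep neural network (DNN), the mutual information between a layer and an input with an absolutely continuous component is infinite. The original proof tracks fractal dimensions through the network. We instead feed the network two independent inputs and make two observations. First, a layer with random weights almost surely keeps distinct vectors distinct. Second, and as a result, part of the graph of the encoder has positive probability under the joint distribution and none under the product of the marginals. The only tool is Fubini's theorem. As a by-product, the hypotheses become weaker: It suffices that the activation function is measurable and injective and that the input is not discrete.
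\end{abstract}
}

\maketitle

\section{Introduction}\label{sec:intro}
The information bottleneck (IB) method~\cite{TPB} has attracted much attention as a way to study and to train DNNs~\cite{TZ}. Given features $X$, a class label $Y$, and a parameter $\beta>1$, it scores a representation $L$ of $X$ by
\begin{equation}\label{eq:IB}
 I(X;L)-\beta I(Y;L).
\end{equation}
With finitely many classes, $I(Y;L)$ is bounded. Amjad and Geiger~\cite[Th.~1]{AG} showed that the compression term $I(X;L)$, in contrast, is infinite for almost all weights in a large class of deterministic DNNs. For these networks, \eqref{eq:IB} is of no use as a training objective.

The purpose of this note is to simplify the proof. The difficulty is that $L$ need not have a density, since a layer may be wider than its predecessor, and need not determine $X$, since a layer may be narrower. The authors of~\cite{AG} overcome this by bounding the dimension of the distribution of $L$ from below, with the help of a projection theorem for fractal measures. We show that it is enough to ask whether two independent inputs can have exactly the same representation. This question can be answered for all layer widths at once.

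We fix notation in Sec.~\ref{sec:setup} and state the result in Sec.~\ref{sec:result}. Earlier work is easier to compare with the statement at hand, so we discuss it afterwards, in Sec.~\ref{sec:related}. The entire proof is in Sec.~\ref{sec:proof}. Sec.~\ref{sec:quant} gives an alternative ending for readers who define mutual information by quantization.

\section{Setup and Preliminaries}\label{sec:setup}
We work in the setting of~\cite{AG}. The input $L_0=X$ is a random variable (RV) in $\reals^N$ with distribution $P_X$. We call $X$ \emph{discrete} if some countable set has probability one. A DNN with $m$ hidden layers computes
\begin{equation}\label{eq:layer}
 L_{j+1}=\sigma\left(\W_j^T L_j+b_{j+1}\right),\quad j=0,\dots,m,
\end{equation}
where the Borel function $\sigma\colon\reals\to\reals$ acts on each coordinate. The layers have arbitrary positive widths, and the biases $b_j$ are arbitrary but fixed. We write $L_j=f_j(X)$ and call $f_j$ the \emph{encoder}. It depends on the weights only through $\W_0,\dots,\W_{j-1}$. The vector $f_j(x)$ is jointly Borel in $x$ and the weights, so all sets considered below are measurable. ``Almost every'' refers to Lebesgue measure on the entries of the weight matrices.

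Mutual information is the Kullback-Leibler divergence
\begin{equation}\label{eq:MI}
 I(X;L)\triangleq D\left(P_{X,L}\,\|\,P_X\times P_L\right),
\end{equation}
see~\cite{PW}. By the definition of divergence, it is infinite if some Borel set has positive probability under $P_{X,L}$ and probability zero under $P_X\times P_L$.

\section{Why Generic Weights Do Not Compress}\label{sec:result}

\subsection{Non-Discrete Features: The Compression Term Is Infinite}
The following theorem, which we prove in Sec.~\ref{sec:proof}, asks for no density of the input and no smoothness of the activation function.

\begin{thm}\label{thm:main}
Let $X$ be an RV in $\reals^N$ that is not discrete, and let the activation function $\sigma$ in~\eqref{eq:layer} be injective. Then
\begin{equation}
 I(X;L_{i+1})=\infty
\end{equation}
for each $i=0,\dots,m$ and almost every $(\W_0,\dots,\W_i)$.
\end{thm}

Theorem~\ref{thm:main} contains~\cite[Th.~1]{AG}, which draws the same conclusion from two hypotheses. The first is that $P_X$ has a (nonzero) absolutely continuous component whose density is continuous on a compact set. Such a component puts no mass on countable sets, so $X$ is not discrete. The second is that $\sigma$ is bi-Lipschitz or has a continuous, strictly positive derivative. In either case $\sigma$ is continuous and injective. As in~\cite{AG}, the exceptional set of weights may depend on $P_X$, $\sigma$, and the biases.

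Some weights must be excluded, because $\W_0=0$ makes $L_1$ and all later layers constant. Some condition on $\sigma$ is needed as well. If $X$ is uniform on $[0,1]$, then a single ReLU neuron with zero bias has constant output for every negative weight.

\subsection{Discrete Features: The Compression Term Is the Input Entropy}\label{sec:discrete}
The first half of the proof applies to every input distribution. It shows that, for injective $\sigma$ and almost every choice of weights, two independent inputs that differ almost surely have different representations. If $X$ is discrete, then every pair of mass points occurs with positive probability. The encoder is therefore injective on the mass points, and
\begin{equation}\label{eq:entropy}
 I(X;L_{i+1})=H(X).
\end{equation}
This recovers a known fact~\cite{Goldfeld,GeigerReview}. With the usual convention that $H(X)=\infty$ for non-discrete $X$, Theorem~\ref{thm:main} extends~\eqref{eq:entropy} to all input distributions.

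\section{Discussion of Related Work}\label{sec:related}
The relevant literature falls into three groups: a) the original proof, b) short arguments for a given encoder, and c) results on the separation of points by generic maps.

The proof in~\cite{AG} first uses Darboux sums to compute the correlation dimension of an input with a continuous, compactly supported density. It carries this dimension through the weight matrices by the projection theorem of Hunt and Kaloshin~\cite{HK}, and through the activation functions by bi-Lipschitz invariance. It then invokes three further results: an inequality between correlation and information dimension, a formula for the information dimension of a mixture, and a dimension criterion for infinite mutual information. Our proof needs none of these six steps. Later works such as~\cite{GeigerReview,Adilova} quote the theorem from~\cite{AG}, and we know of no other proof of the full statement.

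In the second group, Saxe et al.~\cite[Appendix~C]{Saxe} and Goldfeld et al.~\cite{Goldfeld} obtain $I(X;L)=\infty$ from $L$ being continuously distributed. It is well known that a non-discrete $L=f(X)$ suffices (cf.~\cite[Th.~2.4]{PW} and~\cite[Sec.~2]{Adilova}), and the last paragraph of our proof is a version of the standard argument for this. These observations leave open whether, for almost all weights, the network does produce a non-discrete $L$. Cvitkovic and Koliander~\cite{CK} argue from the quantization definition, and describe the phenomenon informally as holding for continuous inputs and continuous, non-constant maps. These properties alone do not suffice. If $X$ is uniform on $[0,1]$ and $f$ is the Cantor function, then for each $k\ge1$ the RV $f(X)$ takes $2^{k-1}$ values with probability $3^{-k}$ each, so that $I(X;f(X))=3\log3$.

The third group is closest in method. Goldfeld et al.~\cite{Goldfeld} and Geiger~\cite[Sec.~II]{GeigerReview} note that almost all weights make an encoder injective on a discrete set of inputs. Results of this kind for transformers are proved in~\cite[Appendix~G]{Sutter} and~\cite{Nikolaou}. Fixing a pair of points, averaging over maps, and exchanging the order of integration is the idea of Kaufman's proof of Marstrand's projection theorem~\cite{Kaufman}. Bara\'nski, Gutman, and \'Spiewak~\cite[Th.~3.1]{BGS} use a related exchange to obtain injectivity on a set of full measure when the target dimension is large enough. Finally, the linear case of our argument yields a classical fact, used by Goffman and Pedrick~\cite{GP}: For most directions, a measure without atoms vanishes on all hyperplanes normal to that direction.

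We thus claim none of the individual ingredients as new. Our contribution is the observation that the separation of two points, used in~\cite{Goldfeld,GeigerReview} for the discrete case, also settles the non-discrete case once the two points are drawn independently.

\section{Concluding Remarks}
The conclusion of~\cite[Th.~1]{AG} does not depend on dimension theory, nor on the encoder being invertible. A single neuron, for example, maps a whole hyperplane of inputs to one value. What matters is that a second, independent input misses the hyperplane through the first.

The longer proof in~\cite{AG} does give something beyond the statement of the theorem. Under the hypotheses made there, it bounds the information dimension of $L$ from below, and hence the rate at which the entropy of a quantized representation grows. Our argument gives no such rate.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
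Let $X'$ be an independent copy of $X$ and send it through the same network, so that $L_j'\triangleq f_j(X')$. We abbreviate $f\triangleq f_{i+1}$, $L\triangleq L_{i+1}$, and $L'\triangleq L'_{i+1}$.

\begin{proof}
We proceed in two steps. We first show that, for almost every choice of weights,
\begin{equation}\label{eq:separate}
 \Prob{X\neq X',\ L=L'}=0.
\end{equation}
Let the weights be independent standard Gaussian RVs, independent of $(X,X')$. Since $\sigma$ is injective, $L_{j+1}=L'_{j+1}$ forces
\begin{equation}
 \W_j^T(L_j-L'_j)=0.
\end{equation}
The matrix $\W_j$ is independent of $L_j-L_j'$. For each fixed $v\neq0$, the vector $\W_j^Tv$ is almost surely nonzero, because its entries are Gaussian with variance $\|v\|^2>0$. Hence, almost surely, $L_{j+1}=L'_{j+1}$ implies $L_j=L'_j$. Applying this for $j=i,\dots,0$ gives~\eqref{eq:separate} for the random weights. Their distribution has the same null sets as Lebesgue measure, so by Fubini's theorem \eqref{eq:separate} holds for almost every fixed choice of weights.

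We now fix such a choice and deduce that $I(X;L)=\infty$. Let $\A\triangleq\{x\in\reals^N\colon \Prob{X=x}=0\}$. The complement of $\A$ is countable and $X$ is not discrete, so $\Prob{X\in\A}>0$. By~\eqref{eq:separate} and independence,
\begin{align}
 \Prob{X\in\A,\ L=L'}&=\Prob{X\in\A,\ X=X'}\notag\\
 &=\int_{\A}\Prob{X'=x}\,\mathrm{d}P_X(x)=0.\label{eq:nocollision}
\end{align}

Let $\G\triangleq\{(x,f(x))\colon x\in\A\}$ be the graph of the encoder over $\A$. The pair $(X,L')$ has distribution $P_X\times P_L$, and therefore
\begin{align*}
 P_{X,L}(\G)&=\Prob{X\in\A}>0,\\
 (P_X\times P_L)(\G)&=\Prob{X\in\A,\ L=L'}=0.
\end{align*}
Thus $I(X;L)=\infty$ by~\eqref{eq:MI}.
\end{proof}

\section{A Quantization Perspective on $I(X;L)$}\label{sec:quant}
Mutual information can also be defined as the supremum of the mutual information between finite quantizations of its two arguments~\cite[Sec.~8.5]{CT}. This is equivalent to~\eqref{eq:MI}, but the equivalence is not needed here, since~\eqref{eq:nocollision} gives the result directly for this definition too.

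Keep the weights fixed as in Sec.~\ref{sec:proof}, and let $d$ be the width of $L$. Let the quantizer $Q_k$ divide $[-k,k)^d$ into cubes of side $1/k$, with one further bin for the rest of $\reals^d$. Any two distinct points lie in different bins for all large $k$. By dominated convergence and~\eqref{eq:nocollision},
\begin{equation}
 c_k\triangleq\Prob{X\in\A,\ Q_k(L)=Q_k(L')}\longrightarrow0.
\end{equation}
Write $Z_k\triangleq Q_k(L)$, let $p_k$ be its probability mass function, and put $a\triangleq\Prob{X\in\A}>0$. Independence gives $\mathbb{E}[p_k(Z_k)\mid X\in\A]=c_k/a$. Consequently,
\begin{align*}
 I(X;L)&\stackrel{(a)}{\ge} I(Z_k;Z_k)=\mathbb{E}[-\log p_k(Z_k)]\\
 &\stackrel{(b)}{\ge} a\,\mathbb{E}[-\log p_k(Z_k)\mid X\in\A]\\
 &\stackrel{(c)}{\ge} a\log(a/c_k)\longrightarrow\infty,
\end{align*}
where $(a)$ holds because $Z_k$ is a finite quantization of both $X$ and $L$, $(b)$ because $-\log p_k\ge0$, and $(c)$ by Jensen's inequality.

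\end{document}
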